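# THE EXACT OUTAGE EXPONENT OF LEAST SQUARES WITH A LARGE RANDOM MIXING MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how reliable least squares is when its mixing matrix is drawn at random, and how the answer depends on the distribution of the entries. The matrix is $N\times p$, its entries are i.i.d. with mean zero and variance one, and $p/N\to\gamma\in(0,1)$. For each fixed $r$ we determine the exact exponential rate of the probability that the $L^\infty$ error exceeds $r$ under the worst sub-Gaussian noise. No moment beyond the second is needed, and no estimator has a better worst-case rate.

For random signs the rate has a first-order phase transition at a critical radius. Up to that radius, signs are the unique best i.i.d. entry distribution. In Gaussian noise, a typical outage of a sign matrix has exactly one non-vanishing error coordinate below the critical radius and exactly two above it.

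**Index Terms:** Least squares; random mixing matrix; outage probability; large deviations; phase transition

## 1. INTRODUCTION

Random mixing matrices serve as training sequences in channel estimation and as signatures in multiuser detection [3]. In these applications the designer chooses the distribution of the entries, and the number of parameters is often a fixed fraction of the number of samples. Krikheli and Leshem [1, 2] measured the performance of least squares by the number of samples that keeps every coordinate of the error below $r$ with probability $1-\varepsilon$, uniformly over sub-Gaussian noise. For random entries bounded by $\alpha$, their guarantee requires a sample size at least of order $\alpha^2p\log(p/\varepsilon)$. It therefore does not apply when $p$ is proportional to $N$, and it sees the entry distribution only through $\alpha$. We ask what the outage probability is in this regime, and which entries make it smallest.

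Lower bounds on the smallest singular value [4, 5, 6] give tail bounds up to constant factors in the exponent. El Hanchi, Maddison and Erdogdu [7] proved that least squares is minimax for quantiles of the excess error in Gaussian noise, and estimated these quantiles up to constants. Exact rates in proportional dimension have been studied for Gaussian matrices. Examples are the tails of linear receivers [8], the training loss by the replica method [9], and the risk of ridge regression [10].

For sign matrices, large deviations of the extreme eigenvalues were studied in [11] when $p=o(N/\log\log N)$. Tikhomirov [12] found the rate $\log 2$ for singularity of square sign matrices. We know of no earlier determination of the outage exponent for a non-Gaussian entry distribution in proportional dimension. Here we determine it for every centered distribution of finite variance.

Several ingredients are borrowed. Averaging a Gaussian or spherical integral over the matrix, and splitting the integration vector into a few large coordinates and a Gaussian-like remainder, come from work on the largest eigenvalue [13, 14]. Localization transitions also occur there. The expected determinant identity is classical [15], and the Gaussian prior in the converse is used as in [5, 7].

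Section 2 sets up the problem. Section 3 states and proves the main theorem. Section 4 treats sign matrices, Section 5 gives numerical values, and Section 6 concludes.

## 2. PROBLEM FORMULATION

We observe
$$X=A\theta_0+V,\qquad A\in\mathbb R^{N\times p},$$
and compute $\hat\theta=(A^TA)^{-1}A^TX$. An *outage* is the event that $\operatorname{rank}A<p$ or $\|\hat\theta-\theta_0\|_\infty>r$. Our assumptions are as follows.

**A1:** The entries of $A$ are i.i.d. copies of a fixed variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$.

**A2:** $\mathbb E[e^{\langle u,V\rangle}\mid A]\le e^{R^2\|u\|^2/2}$ for all $u\in\mathbb R^N$.

**A3:** $N\to\infty$ and $p/N\to\gamma\in(0,1)$, while $r,R>0$ are fixed.

Assumption A2 covers noise that is independent of $A$ and has independent $R$-sub-Gaussian coordinates. By *Gaussian noise* we mean $V\sim\mathcal N(0,R^2I_N)$, independent of $A$.

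**Definition 2.1.** We study four quantities.

1. $P_{N,p}(r)$ is the supremum of the outage probability over all noises satisfying A2.
2. $G_{N,p}(r)$ is the outage probability in Gaussian noise.
3. $M_{N,p}(r)=\inf_{\tilde\theta}\sup_{\theta_0}\mathbb P(\|\tilde\theta-\theta_0\|_\infty>r)$ in Gaussian noise, where $\tilde\theta=\tilde\theta(A,X)$ is any estimator.
4. $Z_{N,p}(r)=\mathbb E\exp(-r^2d_1^2/(2R^2))$, where $d_i$ is the distance from column $i$ of $A$ to the span of the other columns.

All these probabilities include the draw of $A$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $g$ is an independent standard normal variable, and $a=(\xi_1,\xi_2,\dots)$ is a generic row. For a vector $x$ of any finite length, put $\phi(x)=\mathbb Ee^{-\langle a,x\rangle^2/2}$. Define
$$I(r)=-\log\sup\{\phi(x):k\ge1,\ x\in\mathbb R^k,\ x_1=r\},$$
$$D(t)=(1-\gamma)\log\frac{1-\gamma}{t}+\gamma\log\frac{\gamma}{1-t},$$
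$$\mathcal E(\gamma,r)=\min_{0<t<1}\Big\{\tfrac12D(t)+I(r\sqrt t)\Big\}.\tag{1}$$

Jensen's inequality gives
$$e^{-\|x\|^2/2}\le\phi(x)\le1.\tag{2}$$
A Gaussian integration gives
$$\mathbb Ee^{-(\langle a,x\rangle+\rho g)^2/2}=\sqrt t\,\phi(\sqrt t\,x),\qquad t=\frac1{1+\rho^2}.\tag{3}$$

For $u>0$, $I(\sqrt u)$ is the infimum of $-\log\mathbb Ee^{-u\langle a,x\rangle^2/2}$ over $x$ with $x_1=1$. It is therefore concave and nondecreasing in $u$. For $r>0$ we have $0<I(r)\le r^2/2$, by (2) and because $\sup_s\mathbb Ee^{-(r\xi+s)^2/2}<1$. In particular $I$ is continuous.

The function $D$ is nonnegative and tends to infinity at both endpoints, locally uniformly in $\gamma$. Hence the minimum in (1) is attained, and $\mathcal E$ is positive and continuous on $(0,1)\times(0,\infty)$.

## 3. MAIN RESULT

**Theorem 3.1. (Outage exponent)** *Under A1–A3, each of $P_{N,p}(r)$, $G_{N,p}(r)$, $M_{N,p}(r)$ and $Z_{N,p}(r)$ equals*
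$$\exp\big(-N\,\mathcal E(\gamma,r/R)+o(N)\big).$$

**Corollary 3.2. (Sample size)** *Assume A1 and fix $r,R>0$. Let $N(p,r,\varepsilon)$ be the least $n$ such that $P_{N,p}(r)<\varepsilon$ for all $N\ge n$. If $p\to\infty$ and $p^{-1}\log(1/\varepsilon)\to\ell\in(0,\infty)$, then*
$$N(p,r,\varepsilon)/p\to1/\gamma_*,$$
*where $\gamma_*$ is the unique solution in $(0,1)$ of $\mathcal E(\gamma,r/R)=\ell\gamma$.*

### 3.1. Discussion

From now on we rescale so that $R=1$.

Formula (1) describes two ways in which a column can come close to the span of the others. A bounded number of columns can cancel part of it. This mechanism gives $I$ and depends on the whole distribution of $\xi$.

The remaining columns act like a uniformly random subspace of dimension $\gamma N$. The fraction of squared length that survives projection away from such a subspace is a Beta variable, and $D/2$ is its rate function. Thus the theorem also gives the exact Laplace exponent of the squared distance from a random vector to the span of proportionally many others.

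For Gaussian entries, $I(r)=\frac12\log(1+r^2)$ and (1) reduces to
$$\mathcal E(\gamma,r)=\tfrac{1-\gamma}2\log(1+r^2).\tag{4}$$
This agrees with the classical fact that $d_1^2\sim\chi^2_{N-p+1}$.

We use none of the bounds of [1]. The order $\sqrt{\log(1/\varepsilon)}$ stated there for fixed matrices cannot hold in general: a single column of ones in Gaussian noise has outage probability $\mathbb P(|g|>r\sqrt N)$.

### 3.2. Estimates for the density of the error

For $\lambda>0$, let $Y_\lambda$ have the conditional law $\mathcal N(0,(A^TA+\lambda NI_p)^{-1})$ given $A$. Define $Y_0$ in the same way on the event that $A$ has full rank. Then $Y_0$ has the law of the least squares error in Gaussian noise.

Write $\mathbb E_x$ for expectation when the rows are i.i.d. with density $e^{-\langle a,x\rangle^2/2}/\phi(x)$ relative to their original law. Averaging the conditional Gaussian density over $A$ shows that $Y_\lambda$ has density
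$$f_\lambda(x)=(2\pi)^{-p/2}e^{-\lambda N\|x\|^2/2}\,\phi(x)^N\,\mathbb E_x\det(A^TA+\lambda NI_p)^{1/2}.\tag{5}$$
For $\lambda=0$ its total mass is $\mathbb P(\operatorname{rank}A=p)$.

Put $\Delta=N!/(N-p)!$ and $C_N=(2\pi)^{-p/2}\Delta^{1/2}$. Under A3,
$$\tfrac1N\log(\Delta/N^p)\to-\gamma-(1-\gamma)\log(1-\gamma).\tag{6}$$
Let $\omega_q$ be the volume of the unit ball of $\mathbb R^q$. If $p-q$ stays bounded, Stirling's formula gives
$$(C_N\omega_q\rho^q)^{1/N}\to h(\rho):=\rho^\gamma\gamma^{-\gamma/2}(1-\gamma)^{-(1-\gamma)/2},\tag{7}$$
uniformly for bounded $\rho\ge0$. The same holds with $q\rho^{q-1}$ in place of $\rho^q$. With $t=1/(1+\rho^2)$ we have
$$h(\rho)\sqrt t=e^{-D(t)/2}.\tag{8}$$

The first lemma is a finite sample bound. It lets us avoid concentration inequalities for the matrix, which is why two moments suffice.

**Lemma 3.3.** *Assume A1, $N>p$ and $\lambda\ge0$. With $\sigma^2(x)=\mathbb E_x\|a\|^2/p$,*
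$$f_\lambda(x)\le C_N\Big(\sigma^2(x)+\frac{\lambda N}{N-p}\Big)^{p/2}\phi(x)^N.$$

*Proof.* Let $\Sigma=\mathbb E_xaa^T$, and let $A_S$ consist of a set $S$ of $k$ columns. Expanding the determinant shows that each $k\times k$ minor of $A_S$ has second moment $k!\det\Sigma_{SS}$ [15]. By the Cauchy–Binet formula,
$$\mathbb E_x\det(A_S^TA_S)=\frac{N!}{(N-k)!}\det\Sigma_{SS}\le\frac{\Delta}{(N-p)^{p-k}}\det\Sigma_{SS}.$$
Maclaurin's inequality for the eigenvalues of $\Sigma$ gives $\sum_{|S|=k}\det\Sigma_{SS}\le\binom pk\sigma^2(x)^k$. Expanding in principal minors, we obtain
$$\mathbb E_x\det(A^TA+\lambda NI_p)\le\Delta\sum_{k=0}^p\binom pk\sigma^2(x)^k\Big(\frac{\lambda N}{N-p}\Big)^{p-k}.$$
Apply Jensen's inequality to the square root in (5). □

Next we integrate this bound. Given $\tau>0$, let $x'$ be obtained from $x$ by setting to zero all coordinates of modulus at most $\tau$. Put $\rho(x)=\|x-x'\|$ and $t(x)=1/(1+\rho(x)^2)$, and define
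$$J_\tau(x)=\tfrac12D(t(x))-\log\phi\big(\sqrt{t(x)}\,x'\big),$$
where $D(1)=\infty$. Both terms are nonnegative. Since $\phi$ is even and invariant under permutations,
$$J_\tau(x)\ge\tfrac12D(t(x))+I\big(\sqrt{t(x)}\,\|x\|_\infty\big)\ge\mathcal E(\gamma,r)\qquad\text{if }\|x\|_\infty\ge r>\tau.\tag{9}$$

**Lemma 3.4.** *Assume A1 and A3. For all $K,\eta>0$ there is $\tau_0>0$ with the following property. Fix $\tau\in(0,\tau_0]$, $\lambda\ge0$ and $J<\infty$. If $J_\tau\ge J$ on Borel sets $F_N\subset\{x\in\mathbb R^p:\|x\|\le K\}$, then*
$$\int_{F_N}f_\lambda\le\exp\Big(-N\Big[J-\eta-\frac{\lambda}{2(1-\gamma)}\Big]+o(N)\Big).$$

*Proof.* By (2) and the $L^1$ law of large numbers, uniformly for $\|x\|\le K$,
$$\sigma^2(x)\le1+e^{K^2/2}\,\mathbb E\big|\|a\|^2/p-1\big|=1+o(1).$$
The middle factor in Lemma 3.3 is therefore at most $\exp\big(\frac{\lambda N}{2(1-\gamma)}+o(N)\big)$. It remains to bound $C_N\int_{F_N}\phi^N$.

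Let $\hat\mu$ be the characteristic function of $\xi$, and put
$$\delta(s)=\sup_{0<|w|\le s}w^{-2}\big|\hat\mu(w)-e^{-w^2/2}\big|.$$
By A1, $\delta$ is bounded and $\delta(0+)=0$. We have $\phi(x)=\mathbb E\prod_j\hat\mu(gx_j)$. Replace each factor with $|x_j|\le\tau$ by $e^{-g^2x_j^2/2}$. All factors have modulus at most one, so (3) gives, with $t=t(x)$,
$$\big|\phi(x)-\sqrt t\,\phi(\sqrt t\,x')\big|\le K^2\,\mathbb E\big[g^2\delta(\tau|g|)\big].$$

The right side tends to zero with $\tau$, while $\phi(x)\ge e^{-K^2/2}$. For small $\tau_0$ we thus have $\phi(x)\le e^\eta\sqrt t\,\phi(\sqrt t\,x')$ in every dimension. By (8),
$$h(\rho(x))\,\phi(x)\le e^{\eta-J}\qquad\text{on }F_N.$$

Partition $F_N$ according to the support $L$ of $x'$. Since $|L|\le K^2/\tau^2$, there are polynomially many parts. Use polar coordinates for the $q=p-|L|$ coordinates outside $L$. Each part contributes at most
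$$(2K)^{|L|}\int_0^KC_N\,q\omega_q\rho^{q-1}\min\Big\{1,\frac{e^{\eta-J}}{h(\rho)}\Big\}^Nd\rho.$$
By (7), the integrand is at most $(e^{\eta-J}+o(1))^N$, uniformly in $\rho$ and $L$. □

The next lemma handles singular matrices and very large errors.

**Lemma 3.5.** *Assume A1 and A3. For every $b>0$ there is $K$ such that*
$$\mathbb P\big(\operatorname{rank}A<p\ \text{ or }\ \|Y_0\|>2K\big)\le e^{-N\mathcal E(\gamma,b)+o(N)}.$$

*Proof.* We first choose $K$ so that
$$J_\tau(x)\ge\mathcal E(\gamma,b)\qquad\text{whenever }\|x\|\ge K\text{ and }\tau<b.\tag{10}$$
If $\|x\|_\infty\ge b$, this follows from (9). If $\rho(x)$ exceeds a suitable constant $\rho_0$, the term $D/2$ suffices. Otherwise $y=\sqrt{t(x)}\,x'$ satisfies
$$\|y\|_\infty\le b,\qquad\|y\|^2\ge\frac{K^2-\rho_0^2}{1+\rho_0^2}.$$
Along any sequence of such vectors with $K\to\infty$, Lindeberg's theorem shows that $\langle a,y\rangle/\|y\|$ converges in law to $g$. Hence $\phi(y)\to0$ uniformly, and (10) holds for large $K$.

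Fix $\lambda>0$. The variable $\lambda N\|Y_\lambda\|^2$ is stochastically dominated by $\chi_p^2$, so
$$\mathbb P(\|Y_\lambda\|>K')\le2^{p/2}e^{-\lambda NK'^2/4}.$$
Choose $K'>K$ so that this is at most $e^{-N\mathcal E(\gamma,b)}$. Apply Lemma 3.4 on $K\le\|x\|\le K'$, using (10), and let $\eta\downarrow0$. This gives
$$\mathbb P(\|Y_\lambda\|>K)\le\exp\Big(-N\Big[\mathcal E(\gamma,b)-\frac\lambda{2(1-\gamma)}\Big]+o(N)\Big).\tag{11}$$

Now condition on $A$. If $\lambda_{\min}(A^TA)\ge\lambda N$, we can couple the two Gaussian vectors in an eigenbasis of $A^TA$ so that $\|Y_0\|\le\sqrt2\|Y_\lambda\|$. Otherwise $Y_\lambda$ has variance at least $1/(2\lambda N)$ in some direction, and
$$\mathbb P(\|Y_\lambda\|>K\mid A)\ge\pi_N:=\mathbb P\big(|g|>K\sqrt{2\lambda N}\big)=e^{-\lambda K^2N+o(N)}.$$
In both cases the event in the lemma has conditional probability at most $\mathbb P(\|Y_\lambda\|>K\mid A)/\pi_N$. Average over $A$ and use (11). Since $K$ does not depend on $\lambda$, we may let $\lambda\downarrow0$ after $N\to\infty$. □

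We prove the converse for a larger class of matrices, which is needed in Section 4.

**A1′:** The rows are i.i.d. copies of a vector $a\in\mathbb R^p$ with $\mathbb Eaa^T=I_p$. Moreover, $(a^TB_pa-\operatorname{tr}B_p)/p\to0$ in probability for every sequence of complex $p\times p$ matrices $B_p$ with bounded spectral norms.

We use two results of Yaskov [16, Proposition 2.1 and Theorem 2.1]. First, A1 implies A1′. Second, under A3, the quadratic form condition alone implies that the empirical spectral distribution of $A^TA/N$ converges to the Marchenko–Pastur law $\mu_\gamma$. We also use the standard integral [17]
$$\gamma\int\log s\,d\mu_\gamma(s)=-\gamma-(1-\gamma)\log(1-\gamma).\tag{12}$$
Under A1′ we define $\phi$ by the same formula as before, padding short vectors with zeros. Relations (2), (3) and (5) remain valid.

**Lemma 3.6.** *Assume A1′ and A3. Fix $t\in(0,1)$ and $y\in\mathbb R^k$ with $y_1>r$. Then*
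$$M_{N,p}(r)\ge\phi(\sqrt t\,y)^Ne^{-ND(t)/2-o(N)}.$$

*Proof.* Fix $\lambda>0$ and give $\theta_0$ the prior $\mathcal N(0,I_p/(\lambda N))$. The posterior is Gaussian with covariance $(A^TA+\lambda NI_p)^{-1}$. An interval of length $2r$ has the largest Gaussian mass when it is centered at the mean. Hence
$$M_{N,p}(r)\ge\mathbb P\big(|(Y_\lambda)_1|>r\big).\tag{13}$$

We claim that for fixed $K$, uniformly for $\|x\|\le K$,
$$f_\lambda(x)\ge C_N\,\phi(x)^Ne^{-\lambda NK^2/2-o(N)}.\tag{14}$$
Take any sequence of such points $x$. By (2), the tilted row law has density at most $e^{K^2/2}$, so it inherits the quadratic form condition. The spectral distribution of $A^TA/N$ therefore tends to $\mu_\gamma$ under the tilted law as well.

The function $\log(s+\lambda)$ is continuous and bounded below on $[0,\infty)$, and it is strictly larger than $\log s$. Thus, with tilted probability tending to one,
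$$\tfrac1p\log\det(A^TA/N+\lambda I_p)\ge\int\log s\,d\mu_\gamma(s).$$
Together with (5), (6) and (12), this proves (14).

Let $\rho^2=(1-t)/t$ and $q=p-k$. Consider
$$F=\{(w,z)\in\mathbb R^k\times\mathbb R^q:\ \|w-y\|_\infty\le1/N,\ \|z\|\le\rho\}.$$
For large $N$, every $x\in F$ has $x_1>r$ and $\|x\|\le K:=\|y\|+\rho+1$.

Let $(w,z)$ be uniform on $F$ and independent of $a$, and let $\bar a$ denote the last $q$ coordinates of $a$. Given $a$, the variable $\langle\bar a,z\rangle$ has the law of $\|\bar a\|z_1$. Moreover, $\sqrt q\,z_1$ converges in law to $\rho g$, and $\|\bar a\|^2/q\to1$ in probability by A1′. Since $e^{-s^2/2}$ is bounded and Lipschitz, (3) shows that the average of $\phi$ over $F$ is $\sqrt t\,\phi(\sqrt t\,y)+o(1)$. By (2), this is bounded away from zero.

Jensen's inequality, (7) and (8) now give
$$C_N\int_F\phi^N\ge C_N(2/N)^k\omega_q\rho^q\big(\sqrt t\,\phi(\sqrt t\,y)+o(1)\big)^N=\phi(\sqrt t\,y)^Ne^{-ND(t)/2+o(N)}.$$
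Combine this with (13) and (14), and let $\lambda\downarrow0$ after $N\to\infty$. □

### 3.3. Proof of the main theorem

If $A$ has full rank, then $(\hat\theta-\theta_0)_i=\langle u_i,V\rangle$ with $\|u_i\|^2=((A^TA)^{-1})_{ii}=d_i^{-2}$. By A2, the conditional outage probability is at most $2\sum_ie^{-r^2d_i^2/2}$. This bound also holds when $A$ is rank deficient, because some $d_i$ then vanishes.

For $0<r'<r$ there is a constant $C$ such that $e^{-r^2d^2/2}\le C\,\mathbb P(|g|>r'd)$ for all $d\ge0$. Consequently,
$$M_{N,p}(r)\le G_{N,p}(r)\le P_{N,p}(r)\le2pZ_{N,p}(r)\le2pC\,G_{N,p}(r').\tag{15}$$

For the upper bound, take $K$ from Lemma 3.5 with $b=r'$. Apply Lemma 3.4 with $\lambda=0$ to the set $\{\|x\|\le2K,\ \|x\|_\infty>r'\}$, using (9). Since $\eta$ is arbitrary, the two lemmas yield
$$G_{N,p}(r')\le e^{-N\mathcal E(\gamma,r')+o(N)}.$$

For the lower bound, fix $r''>r$. Optimizing Lemma 3.6 over $t$, $k$ and $y$ with $y_1=r''$ gives
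$$M_{N,p}(r)\ge e^{-N\mathcal E(\gamma,r'')-o(N)}.$$
Let $r'\uparrow r$ and $r''\downarrow r$. The theorem follows from (15) and the continuity of $\mathcal E$. □

*Proof of Corollary 3.2.* Adding a row cannot decrease $d_1$, and adding a column cannot increase it. Hence $Z_{N,p}$ is nonincreasing in $N$ and nondecreasing in $p$. By the theorem, $\mathcal E(\cdot,r)$ is nonincreasing.

Taking $t=1-\gamma$ in (1) gives $\mathcal E(\gamma,r)\le(1-\gamma)r^2/2$. Thus $\mathcal E(\gamma,r)/\gamma$ decreases strictly and continuously from $\infty$ to $0$, and $\gamma_*$ is well defined.

Put $N=\lceil p/\gamma\rceil$. If $\gamma>\gamma_*$, then $P_{N,p}(r)>\varepsilon$ for large $p$. If $\gamma<\gamma_*$, then $2pZ_{N,p}(r)<\varepsilon$ for large $p$, and the same holds for every larger $N$. Now use (15). □

## 4. SIGN MIXING MATRICES

In this section $\mathcal E_\pm$ denotes the exponent for uniform signs, and still $R=1$. Our benchmark is
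$$\mathcal E_*(\gamma,r)=\min_{0<t<1}\tfrac12\{D(t)+r^2t\}.$$
The objective is strictly convex. Its minimizer solves $\gamma/(1-t)=1-r^2t$, and equals
$$t_0=\frac{1+r^2-\sqrt{(1+r^2)^2-4(1-\gamma)r^2}}{2r^2}.$$

**Theorem 4.1. (Phase transition)** *Let $\xi$ be a uniform sign and let $\gamma\in(0,1)$. Then*
$$\mathcal E_\pm(\gamma,r)=\min_{0<t<1,\ 0\le m\le1}\Big\{\tfrac12D(t)+\tfrac12r^2t(1+m^2)-\log\cosh(r^2tm)\Big\}.\tag{16}$$
*There are constants $m_c>0$ and $r_c\in((1-\gamma)^{-1/2},\infty)$, depending only on $\gamma$, such that the following hold.*

*(a) $\mathcal E_\pm=\mathcal E_*$ for $r\le r_c$, and $\mathcal E_\pm<\mathcal E_*$ for $r>r_c$. The function $\mathcal E_\pm(\gamma,\cdot)$ is not differentiable at $r_c$. It increases strictly to $\log2$ as $r\to\infty$.*

*(b) For $r\ne r_c$ the minimizer $(t,m)$ in (16) is unique. It has $m=0$ when $r<r_c$, and $m\ge m_c$ when $r>r_c$.*

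*(c) Assume A3, Gaussian noise and $r\ne r_c$, and condition on an outage. Then $A$ has full rank with probability tending to one. The three largest moduli among the coordinates of $\hat\theta-\theta_0$ converge in probability to $(r,mr,0)$, with $m$ as in (b).*

Thus the second largest error in an outage jumps at $r_c$ from zero to a positive fraction of $r$. Beyond $r_c$ an outage involves a pair of columns. The limit $\log2$ is the cost of making two columns equal.

*Proof. Step 1: the formula.* For $S$ independent of $\xi_1$,
$$\mathbb Ee^{-(r\xi_1+S)^2/2}=\mathbb E\big[e^{-(r^2+S^2)/2}\cosh(rS)\big].$$
The integrand is even in $S$, so its maximal value is achieved by some $S=rm\xi_2$. Hence
$$I(\sqrt u)=\min_{m\ge0}\{\tfrac12u(1+m^2)-\log\cosh(um)\}.$$
This is the Curie–Weiss variational problem. Its unique minimizer $m(u)\in[0,1)$ is the largest root of $m=\tanh(um)$, which proves (16).

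The function $m(u)$ is continuous, vanishes for $u\le1$, and is positive and increasing for $u>1$. By the envelope theorem,
$$\tfrac{d}{du}I(\sqrt u)=\tfrac12(1-m(u)^2)>0.$$
Also $\frac12<e^{-I(r)}\le\frac12(1+e^{-r^2/2})$, so $I$ increases strictly to $\log2$. The same then holds for $\mathcal E_\pm$. Indeed, $t=1-\gamma$ gives $\mathcal E_\pm<\log2$, so minimizers have $D(t)\le2\log2$ and stay in a compact subset of $(0,1)$.

*Step 2: critical points.* Put $H_r(t)=\frac12D(t)+I(r\sqrt t)$ and $u=r^2t$. Then
$$2tH_r'(t)=\frac\gamma{1-t}-\kappa(u),\qquad\kappa(u)=1-u(1-m(u)^2).\tag{17}$$
For $u\le1$ we have $\kappa(u)=1-u$, so the only possible critical point in this range is $t_0$. It always satisfies $r^2t_0<1-\gamma$, and so $H_r(t_0)=\mathcal E_*(\gamma,r)$. Therefore $\mathcal E_\pm\le\mathcal E_*$, with equality exactly when $t_0$ minimizes $H_r$.

We show that at most one minimizer has $u>1$. In this range use the increasing parameter $z=2um(u)$. Then
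$$u=\tfrac z2\coth\tfrac z2,\qquad\kappa=1-\frac z{\sinh z},\qquad\frac{d\log u}{dz}=\frac\kappa z.$$
So $\kappa$ is positive and strictly increasing, and
$$u\kappa'(u)=\frac{z(z\cosh z-\sinh z)}{\sinh z\,(\sinh z-z)}.$$

The numerator and denominator are power series with positive coefficients of $z^{2n+2}$, $n\ge1$. The ratio of these coefficients is
$$2\Big(\frac{4^n}{n(n+1)}-\frac1n\Big)^{-1},$$
which decreases in $n$. A quotient of power series with positive coefficients and decreasing coefficient ratios decreases on $(0,\infty)$ [18]. Hence $u\kappa'(u)$ is positive and decreasing.

By (17), a critical point with $u>1$ solves $r^{-2}=w(u):=(1-\gamma/\kappa(u))/u$. The function
$$u^2w'(u)=\frac{\gamma\,u\kappa'(u)}{\kappa(u)^2}+\frac\gamma{\kappa(u)}-1$$
is strictly decreasing, so there are at most two such points. Two minimizers with $u>1$ would have a third critical point between them. This proves the claim.

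*Step 3: the threshold.* As a function of $u$ and $r$, $H_r(u/r^2)$ equals $-\frac\gamma2\log(r^2-u)$ plus a function of $u$ alone plus a function of $r$ alone. For $u<u_1<r^2$, the difference $H_r(u_1/r^2)-H_r(u/r^2)$ is therefore strictly decreasing in $r$. So if $u_1$ corresponds to a minimizer at $r$, every minimizer at any larger radius has $u\ge u_1$.

Let $\mathcal R$ be the set of radii at which some minimizer has $u>1$, and let $r_c=\inf\mathcal R$. The set is nonempty, because $\mathcal E_\pm<\log2$ while $\mathcal E_*\to\infty$ as $r\to\infty$. Since $\kappa<1$, (17) shows that every critical point has $t<1-\gamma$. Hence $r^2(1-\gamma)>1$ on $\mathcal R$.

For $r<r_c$, the unique minimizer is $t_0$. For $r>r_c$, all minimizers have $u>1$, so there is exactly one by Step 2.

Limits of minimizers are minimizers. At $r_c$ we therefore get the minimizer $t_0$ from the left, and a minimizer $t_1$ with $u_1=r_c^2t_1\ge1$ from the right. No critical point has $u=1$, so $u_1>1$ and $r_c\in\mathcal R$. This proves (b), with $m_c=m(u_1)$.

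For $i=0,1$, the differentiable function $r\mapsto H_r(t_i)$, with $t_i$ held fixed, lies above $\mathcal E_\pm$ and touches it at $r_c$. By (17), its slope there is $(1-\gamma/(1-t_i))/r_c$. The two slopes differ, so $\mathcal E_\pm$ is not differentiable at $r_c$. This completes (a).

*Step 4: the shape of an outage.* Apply Lemma 3.5 with $b=r+1$. Since $\mathcal E_\pm(\gamma,r+1)>\mathcal E_\pm(\gamma,r)$, rank deficiency and the event $\|Y_0\|>2K$ have vanishing conditional probability.

Fix $\zeta>0$. Let $F$ be the set of vectors, of any dimension, that satisfy $\|x\|\le2K$ and $\|x\|_\infty\ge r$, and whose three largest moduli are at distance at least $\zeta$ from $(r,mr,0)$. By Lemma 3.4 and Theorem 3.1, it suffices to find $c>0$ such that
$$J_\tau\ge\mathcal E_\pm(\gamma,r)+c\quad\text{on }F,\text{ for all }\tau\le c.$$

If there is no such $c$, there are $\tau_n\to0$ and $x_n\in F$ with $\limsup J_{\tau_n}(x_n)\le\mathcal E_\pm(\gamma,r)$. By (9), strict monotonicity of $I$ and uniqueness of the minimizer,
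$$\|x_n\|_\infty\to r,\qquad t(x_n)\to t,\qquad\phi\big(\sqrt{t(x_n)}\,x_n'\big)\to e^{-I(r\sqrt t)}.$$

Remove a largest coordinate from $x_n'$. Let $c_1\ge c_2\ge\cdots$ be the moduli of the others, and put $S_n=\sum_jc_j\xi_j$. The three limits give $\mathbb E\psi(S_n)\to\max\psi$, where
$$\psi(s)=e^{-t(r^2+s^2)/2}\cosh(trs).$$
This function vanishes at infinity and is maximal only at $\pm mr$. Hence $|S_n|\to mr$ in probability.

All moments of $S_n$ are bounded by Khintchine's inequality. Therefore
$$\sum_jc_j^2\to m^2r^2,\qquad4\sum_{i<j}c_i^2c_j^2=\operatorname{Var}(S_n^2)\to0.$$
Since $(\sum_{j\ge2}c_j^2)^2\le2\sum_{i<j}c_i^2c_j^2$, we get $c_1\to mr$ and $c_2\to0$. The coordinates of $x_n-x_n'$ have modulus at most $\tau_n$. So the three largest moduli of $x_n$ tend to $(r,mr,0)$, contradicting $x_n\in F$. □

We can now answer the design question for radii up to $r_c$.

**Theorem 4.2. (Optimality of signs)** *Under A1′ and A3,*
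$$M_{N,p}(r)\ge e^{-N\mathcal E_*(\gamma,r)-o(N)}.$$
*Under A1, if $\xi$ is not a uniform sign, then $\mathcal E(\gamma,r)<\mathcal E_*(\gamma,r)$ for every $r>0$.*

*Consequently, for $r\le r_c$, least squares with i.i.d. signs has the best worst-case exponent among all estimators and all ensembles satisfying A1′. No other ensemble satisfying A1 attains it.*

*Proof.* Apply Lemma 3.6 with $k=1$, $t=t_0$ and $y\downarrow r$, and use (2). This gives the first claim. Next,
$$I(r)\le-\log\mathbb Ee^{-r^2\xi^2/2}\le r^2/2.$$
The last inequality is strict unless $\xi^2=1$ almost surely, which for a centered variable means that $\xi$ is a uniform sign. Taking $t=t_0$ in (1) gives the second claim. The consequence follows from Theorems 3.1 and 4.1(a). □

## 5. NUMERICAL VALUES

The table evaluates the formulas at $\gamma=1/2$. No simulation is involved, and the proofs do not use these values. The last row is the exponent obtained by replacing $d_1^2$ with its typical value $(1-\gamma)N$.

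| $r/R$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Gaussian entries, (4) | 0.173 | 0.402 | 0.576 | 0.708 |
| Sign entries, (16) | 0.194 | 0.454 | 0.640 | 0.693 |
| Benchmark $\mathcal E_*$ | 0.194 | 0.454 | 0.640 | 0.778 |
| $(1-\gamma)r^2/(2R^2)$ | 0.250 | 1.000 | 2.250 | 4.000 |

The transition occurs at $r\approx3.36R$, where $m$ jumps from $0$ to more than $0.999$. Gaussian entries overtake signs at $r\approx3.87R$. As an example of Corollary 3.2, take sign entries, $r=R$ and $\log(1/\varepsilon)\approx0.387p$. Then about $2p$ samples are necessary and sufficient for large $p$.

## 6. CONCLUSION

We determined the worst-case $L^\infty$ outage exponent of least squares for every centered i.i.d. mixing matrix of finite variance, when $p/N\to\gamma\in(0,1)$ and $r$ is fixed. The exponent combines a universal Beta term with a term that depends on the entries. Signs are the best entry distribution up to a critical radius, where outages begin to involve a pair of columns.

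The $o(N)$ terms are not quantified here, and a particular non-Gaussian noise may have a larger exponent than the worst case. Two design questions remain open: which entry distribution is best for $r>r_c$, and whether the converse in Theorem 4.2 holds without the quadratic form condition.
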